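# A Short Proof of the Limit Theorems for Learning in a Partially Hard-Wired Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two limit theorems of Kuan & Hornik (1991) for back-propagation in a partially hard-wired Elman network. The network is smooth with contractive feedback, the inputs are bounded, and the data are near epoch dependent on a mixing sequence, with $r\ge4$ moments matched to the mixing rate. The estimates stay in a compact set, and any projection used for this purpose is eventually inactive. The proof shows that a nonrandom solution of the mean differential equation nearly solves the random recursion, and then applies Gronwall's inequality. For Robbins–Monro learning rates this gives the differential equation limit, and strong consistency if the estimates keep returning to a compact part of the domain of attraction. The same lemma gives the functional central limit theorem for stationary data and rates $1/(t+1)$, provided the estimates converge to a sufficiently stable interior equilibrium.

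## 1 Introduction

Recurrent networks are harder to train than feedforward networks because their internal inputs depend on the weights. Kuan & Hornik (1991), henceforth KH, remove this dependence by fixing the feedback weights of an Elman (1988) network. Their main result, theorem 4.3, is that the back-propagation (BP) estimates of the other weights follow an ordinary differential equation (ODE) and are strongly consistent. Their theorem 4.4 adds a diffusion limit. They obtain both from corollaries of Kuan & White (1990), which rest on two separate theories, those of Kushner & Clark (1978) and Kushner & Huang (1979).

The shortest route to the first theorem that we know of combines the mixingale inequality of McLeish (1975a) with the argument of Kushner & Yin (2003, chapter 6); see Liu, Chen, & Zhang (2025) for a recent version. One proves that the estimates are equicontinuous, extracts a subsequence, freezes the estimates on short intervals so that the noise can be averaged, and identifies the limit. The freezing is needed because the estimates are correlated with the data. Diffusion limits usually require a second apparatus, such as perturbed Lyapunov functions and martingale problems (Kushner & Yin, 2003, chapter 10). Borkar et al. (2021) treat Markov data using the Poisson equation, and Flamand & Brunel (2026) treat independent data using convergence of generators.

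In this paper we run the comparison in the opposite direction. We show that a solution of the ODE nearly solves the random recursion. Such a solution is not random, so one maximal inequality controls the noise along it, and Gronwall's inequality does the rest. No freezing is needed, and equicontinuity comes out as a consequence. With a forcing term added, the same lemma gives both the tightness and the limit of the normalized estimates, and no moment of the estimates is ever computed. We use no result of KH or of stochastic approximation theory.

The ingredients have a history. Evaluating the noise along the averaged path is a device of averaging theory (Khasminskii, 1966; Solo & Kong, 1995), and comparing with ODE solutions over windows is the viewpoint of Benaïm (1996). Walk (1977) and Berger (1986) derive limit laws for the estimates from invariance principles for the noise. Lemma 3.1 and lemma A are versions of results of McLeish (1975a, 1975b), which we prove for completeness, and the exit argument in theorem 4.1(b) is that of Kushner & Clark (1978). Our contribution is the reduction of both theorems to the single comparison in lemma 3.2.

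Section 2 describes the network and the assumptions. Section 3 states the two lemmas and section 4 the theorems. Section 5 concludes, and all proofs are in the appendix.

## 2 The Network and Its Learning Algorithm

Let $x_t$ be the input, $y_t$ the target, and $z_t=(y_t',x_t')'$. Let $\Psi$ and $\Phi$ apply the activation functions $\psi$ and $\phi$ coordinatewise. Starting from a constant $r_0$, the recurrent variables obey

$$r_{t+1}=G(x_t,r_t):=\Psi(\overline C x_t+\overline D r_t+\overline b),\tag{1}$$

where the barred weights are hard-wired. With $\xi_t=(x_t',r_t')'$, the output is

$$F(\xi_t,\theta)=\Phi\big(A_f\Psi(C_fx_t+D_fr_t+b_f)+A_rG(x_t,r_t)+b_o\big),$$

and $\theta\in\mathbb R^p$ collects the unbarred weights. The BP algorithm is

$$\hat\theta_{t+1}=\hat\theta_t+\eta_th_t(\hat\theta_t),\qquad h_t(\theta)=\nabla_\theta F(\xi_t,\theta)\,(y_t-F(\xi_t,\theta)).\tag{2}$$

As in KH, the estimates lie in a compact set $\Theta$. They may be kept there by a projection, provided that with probability one (2) holds for all large $t$; see remark 1.

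We write $|\cdot|$ for the euclidean or operator norm, $|\cdot|_\infty$ for the uniform norm of a path, $\|\cdot\|_q$ for the $L_q$ norm, and $\|\cdot\|=\|\cdot\|_2$. A sequence of numbers is of *size* $-a$ if it is $O(m^\lambda)$ for some $\lambda<-a$. Given a sequence $\{V_t\}$, let $E_{t-m}^{t+m}$ denote conditional expectation given $V_{t-m},\dots,V_{t+m}$.

**Definition 2.1.** $\{z_t\}$ is *near epoch dependent* (NED) on $\{V_t\}$ of size $-a$ if $\nu_m:=\sup_t\|z_t-E_{t-m}^{t+m}z_t\|$ is of size $-a$.

The following conditions are those of KH.

**A.1.** For some $r\ge4$,

(i) $\{V_t\}$ is $\phi$-mixing of size $-r/(2r-2)$ or $\alpha$-mixing of size $-r/(r-2)$;

(ii) $\{z_t\}$ is NED on $\{V_t\}$ of size $-1$, $\sup_t|x_t|\le M_x<\infty$, and $\sup_t\|y_t\|_r<\infty$.

**A.2.** The functions $\phi$ and $\psi$ are $C^3$, both $\psi$ and $\psi'$ are bounded, and $|\mathrm{vec}(\overline D)|\sup|\psi'|<1$.

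**A.3.** The rates $\eta_t$ are positive numbers with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**A.4.** The limit $\overline h(\theta)=\lim_tEh_t(\theta)$ exists for every $\theta\in\Theta$.

By A.2, there are $K<\infty$ and $\rho\in(0,1)$ such that

$$|G(x,u)-G(\tilde x,\tilde u)|\le K|x-\tilde x|+\rho|u-\tilde u|.\tag{3}$$

Since $G$ is bounded, all vectors $\xi_t$ produced by inputs of length at most $M_x$ lie in a fixed ball $\Xi$.

## 3 Comparison with Nonrandom Paths

Put $L_t=1+|y_t|$. Call $\{g_t\}$ *regular with bound* $K_0$ if $g_t=\chi_t(\xi_t,y_t)$, where the $\chi_t$ are nonrandom and, for $\xi,\tilde\xi\in\Xi$,

$$|\chi_t(\xi,y)|\le K_0(1+|y|),\qquad |\chi_t(\xi,y)-\chi_t(\tilde\xi,\tilde y)|\le K_0(1+|y|)|\xi-\tilde\xi|+K_0|y-\tilde y|.$$

The sequence $\{L_t\}$ is regular. Because $F$ is $C^3$ and $h_t$ is affine in $y_t$, so are $\{h_t(u_t)\}$ and $\{\nabla h_t(u_t)\}$ for any bounded *nonrandom* sequence $\{u_t\}$. The bound depends only on $\sup_t|u_t|$.

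**Lemma 3.1.** *Assume* A.1 *and* A.2. *There is $\gamma>1/2$ such that every regular sequence satisfies*

(a) $\|g_t-E_{t-m}^{t+m}g_t\|\le Km^{-\gamma}$ *for $m\ge1$;*

(b) $\big\|\sup_n|\sum_{t\le n}c_t(g_t-Eg_t)|\big\|\le K(\sum_tc_t^2)^{1/2}$ *for all real numbers $c_t$.*

*The constant $K$ depends on $\{g_t\}$ only through its bound.*

Let $\tau_t=\sum_{i<t}\eta_i$, and let $n_j$ be the first index with $\tau_{n_j}\ge j$. Under A.3, $\tau_{n_j}-j\to0$. For fixed $T$, the *window* of $n$ consists of the $t\ge n$ with $s_t:=\tau_t-\tau_n\le T$.

Given maps $f$ and $f_t$ of $\mathbb R^p$ into itself and a continuous path $w:[0,T]\to\mathbb R^p$, consider the equations

$$u(\tau)=w(\tau)+\int_0^\tau f(u(s))\,ds,\qquad\qquad u_t=w(s_t)+\sum_{i=n}^{t-1}\eta_if_i(u_i).\tag{4}$$

If $f$ is Lipschitz, the first has a unique solution, denoted by $\mathcal Rw$. By Gronwall's inequality, $\mathcal R$ is Lipschitz on $C[0,T]$. The second equation defines $u_t$ on the window of $n$.

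**Lemma 3.2.** *Assume* A.1–A.3. *Let $f$ be nonrandom and Lipschitz. Suppose that, with probability one, $f_t$ has Lipschitz constant $O(L_t)$ and*

$$f_t(u)=f(u)+g_t(u)-Eg_t(u)+o(L_t)\quad\text{uniformly on bounded sets}.\tag{5}$$

*Here $\{g_t(v_t)\}$ is assumed regular for each bounded nonrandom $\{v_t\}$, with a bound depending only on $\sup_t|v_t|$. Then with probability one, for every compact $\mathcal K\subset C[0,T]$,*

$$\sup_{w\in\mathcal K}\ \max_t\,|u_t-\mathcal Rw(s_t)|\to0\qquad\text{as }n=n_j\to\infty,$$

*where $t$ ranges over the window of $n$.*

The uniformity in $w$ allows us to substitute a random $w$. For consistency it will be the constant path $\hat\theta_n$. For normality it will be the normalized estimate at time $n$ plus the subsequent noise.

## 4 Asymptotic Properties of the Estimates

Let $\theta^0(\cdot)$ be the piecewise linear path with $\theta^0(\tau_t)=\hat\theta_t$, constant for $\tau\le0$, and let $\theta^t(\tau)=\theta^0(\tau_t+\tau)$. Let $\Theta^*$ be the set of locally asymptotically stable equilibria of $\dot\theta=\overline h(\theta)$ in $\Theta$. Its domain of attraction $\mathcal D(\Theta^*)$ consists of the initial values whose solution converges to an element of $\Theta^*$. The first result is theorem 4.3 of KH.

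**Theorem 4.1.** *Let the estimates be as in section* 2 *and assume* A.1–A.4.

(a) *With probability one, $\{\theta^t(\cdot)\}$ is bounded and equicontinuous on bounded intervals, and the limit of every convergent subsequence solves $\dot\theta=\overline h(\theta)$.*

(b) *If, with probability one, $\hat\theta_t$ visits a compact subset of $\mathcal D(\Theta^*)$ infinitely often, then with probability one $\hat\theta_t$ converges to a point of $\Theta^*$. This applies in particular when $\Theta\subseteq\mathcal D(\Theta^*)$.*

**Remark 1.** KH state the theorem for the unprojected recursion (2), and it cannot be extended to a projection that acts forever. For example, let $\phi$ be the identity, let $x_t=0$, and let $y_t$ be a constant exceeding by one every output attainable on $\Theta$. The $b_o$ component of $\overline h$ is then at least one on $\Theta$. No solution of the ODE stays in $\Theta$, so (a) fails for projected estimates.

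For the limiting distribution take $\eta_t=(t+1)^{-1}$. Let $U_t=(t+1)^{1/2}(\hat\theta_t-\theta^*)$, and let $U^t(\tau)=U_i$ when $\tau_t+\tau\in[\tau_i,\tau_{i+1})$. Put

$$e_t=h_t(\theta^*),\qquad \overline H=\lim_tE\nabla h_t(\theta^*)+I_p/2,\qquad \Gamma_j=\lim_tE\,e_te_{t+j}',\qquad \overline\Sigma=\sum_{j=-\infty}^\infty\Gamma_j.$$

The appendix shows that these limits, and the one in A.4, exist under the following conditions.

**B.1.** A.1 holds and $\{z_t\}$ is stationary.

**B.2.** A.2 holds.

**B.3.** $\theta^*$ is interior to $\Theta$, $\overline h(\theta^*)=0$, and the eigenvalues of $\overline H$ have negative real parts.

The second result is theorem 4.4 of KH.

**Theorem 4.2.** *Assume* B.1–B.3, *let $\eta_t=(t+1)^{-1}$, and suppose that $\hat\theta_t\to\theta^*$ with probability one. Then $U^t(\cdot)$ converges weakly in the Skorohod topology to the stationary solution of*

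$$dU=\overline HU\,d\tau+\overline\Sigma^{1/2}dW,$$

*where $W$ is a standard Wiener process. In particular, $U_t$ converges in distribution to $N(0,S)$, where*

$$S=\int_0^\infty e^{\overline Hs}\,\overline\Sigma\,e^{\overline Hs}\,ds$$

*is the unique solution of $\overline HS+S\overline H'=-\overline\Sigma$.*

**Remark 2.** KH assume NED of size $-8$, eighth moments, and $C^4$ activations. Here size $-1$, moments of order $r$, and $C^3$ suffice. We read the exponent $r$ in their B.1 as that of their A.1, so that $y_t$ has $r$ moments; their eighth moments ensure this whenever $r\le8$. Without such a link between mixing rate and moments, even the ordinary central limit theorem can fail (Davydov, 1973).

**Remark 3.** Theorem 4.2 allows any projection that fixes the points of $\Theta$. Indeed, $\sum\eta_t^2EL_t^2<\infty$ gives $\eta_th_t(\hat\theta_t)\to0$. Since $\theta^*$ is interior, the projection is eventually inactive.

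**Remark 4.** KH treat $\{r_t\}$ as stationary, which amounts to running (1) from the infinite past. The proofs cover this case too, with $t-m$ in place of $\max(t-m,0)$ in the proof of lemma 3.1. Then $\Gamma_j=Ee_te_{t+j}'$ for every $t$, and $\overline\Sigma$ is given by their formula.

## 5 Conclusions

Under the stated conditions, both limit theorems follow from one fact: the solution of the mean equation nearly solves the BP recursion. The dependence in the data is handled entirely at nonrandom parameter values. Hard-wiring makes this possible, since the recurrent variables are then functions of the data alone. The argument does not cover learnable feedback weights.

## Appendix

Throughout, $K$ denotes finite constants and $\Lambda$ finite random variables. Both may change from line to line, but neither depends on the running indices. Let $E_s$ denote conditional expectation given $\{V_i:i\le s\}$.

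We use the standard mixing inequality (McLeish, 1975a, lemma 2.1): if the real variable $X$ is a function of $\{V_i:i\ge s+m\}$, then

$$\|E_sX-EX\|\le\min\{2\phi_m^{1-1/r},\,5\alpha_m^{1/2-1/r}\}\,\|X\|_r.\tag{a1}$$

We also use the discrete Gronwall inequality: for nonnegative numbers, $a_t\le\varepsilon+\sum_{i<t}b_ia_i$ for all $t$ implies $a_t\le\varepsilon\exp(\sum_{i<t}b_i)$.

**Proof of lemma 3.1.** (a) Fix $t$ and $m$. For $\max(t-m,0)\le s\le t$ put $\tilde z_s=E_{t-2m}^{t+2m}z_s$, so that $\|z_s-\tilde z_s\|\le\nu_m$. Restart (1) from the value $r_0$ at time $\max(t-m,0)$, using the inputs $\tilde x_s$. By (3), the resulting $\tilde\xi_t\in\Xi$ satisfies $\|\xi_t-\tilde\xi_t\|\le K(\rho^m+\nu_m)$.

As $\Xi$ is bounded, $\|\xi_t-\tilde\xi_t\|_4^2\le K\|\xi_t-\tilde\xi_t\|$. Hence

$$\|g_t-\chi_t(\tilde\xi_t,\tilde y_t)\|\le K\|L_t\|_4\|\xi_t-\tilde\xi_t\|_4+K\nu_m\le K(\rho^m+\nu_m)^{1/2}.$$

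The right side is of size $-1/2$. The approximant depends only on $V_{t-2m},\dots,V_{t+2m}$, and conditional expectation is the best such approximant. This proves (a).

(b) Apply (a1) to the coordinates of $E_{t-m}^{t+m}g_t$, with $s=t-2m$. By A.1(i) the resulting bound is of size $-1/2$. Together with (a), and after decreasing $\gamma>1/2$ if necessary, this gives

$$\|E_{t-m}g_t-Eg_t\|+\|g_t-E_{t+m}g_t\|\le Km^{-\gamma}.$$

Thus the orthogonal variables $d_{t,k}=E_{t-k}g_t-E_{t-k-1}g_t$, $k\in\mathbb Z$, sum to $g_t-Eg_t$ in $L_2$. On the blocks $\Delta_0=\{0\}$ and $\Delta_j=\{k:2^{j-1}\le|k|<2^j\}$, which have $2^j$ elements, they satisfy

$$\sum_{k\in\Delta_j}\|d_{t,k}\|^2\le K2^{-2\gamma j}.\tag{a2}$$

By monotone convergence we may assume that only finitely many $c_t$ are nonzero. Put $\beta_k=(\sum_tc_t^2\|d_{t,k}\|^2)^{1/2}$. The Cauchy–Schwarz inequality on each block gives

$$\sum_k\beta_k\le K\sum_{j\ge0}2^{j/2}2^{-\gamma j}\Big(\sum_tc_t^2\Big)^{1/2}\le K\Big(\sum_tc_t^2\Big)^{1/2}.\tag{a3}$$

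For fixed $k$, the $d_{t,k}$ are martingale differences in $t$. Doob's inequality therefore gives $\|\sup_n|\sum_{t\le n}c_td_{t,k}|\|\le2\beta_k$. Summing over $k$ proves (b). ∎

**Proof of lemma 3.2.** By lemma 3.1(b), the partial sums of $\sum\eta_t(L_t-EL_t)$ are almost surely bounded. Hence, over all windows,

$$\sum_{i=n}^{t-1}\eta_iL_i\le\Lambda.\tag{a4}$$

Fix a nonrandom $v\in C[0,T]$, let $\bar u=\mathcal Rv$, and put

$$M_n=\max_t\Big|\sum_{i=n}^{t-1}\eta_i\big[g_i(\bar u(s_i))-Eg_i(\bar u(s_i))\big]\Big|.$$

The arguments $\bar u(s_i)$ are bounded and nonrandom. By lemma 3.1(b), $EM_n^2$ is therefore at most $K$ times the sum of $\eta_i^2$ over the window of $n$. Each $i$ belongs to a bounded number of the windows of $n_1,n_2,\dots$, so

$$\sum_jEM_{n_j}^2\le K\sum_i\eta_i^2<\infty.$$

Thus $M_{n_j}\to0$ almost surely.

Replace the integral in the equation for $\bar u$ by its Riemann sum, and use (5) and (a4). Along $n=n_j$ we get, almost surely and uniformly on the window,

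$$\bar u(s_t)=v(s_t)+\sum_{i=n}^{t-1}\eta_if_i(\bar u(s_i))+o(1).$$

Subtract this from the recursion in (4). For every $w$,

$$|u_t-\bar u(s_t)|\le|w-v|_\infty+o(1)+\Lambda\sum_{i=n}^{t-1}\eta_iL_i\,|u_i-\bar u(s_i)|.$$

Gronwall's inequality, (a4), and the Lipschitz property of $\mathcal R$ now give

$$\max_t|u_t-\mathcal Rw(s_t)|\le\Lambda\,(|w-v|_\infty+o(1)).$$

Here $\Lambda$ depends on neither $v$ nor $w$, and the $o(1)$ term does not depend on $w$. Outside one null set, this holds for all $v$ in a countable dense subset of $C[0,T]$. For any $\varepsilon>0$, finitely many $\varepsilon$-balls with such centers cover $\mathcal K$. The lemma follows. ∎

**Proof of theorem 4.1.** (a) Multiply $F$ by a smooth, compactly supported function of $\theta$ that equals one near $\Theta$. This changes nothing on $\Theta$, and it makes $h_t$ globally Lipschitz with constant $KL_t$. The functions $Eh_t$ then have a common Lipschitz constant, so the convergence in A.4 is uniform on $\Theta$ and $\overline h$ is Lipschitz there. Extend $\overline h$ from $\Theta$ to a bounded Lipschitz map $f$ on $\mathbb R^p$, and put

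$$f_t(u)=f(u)+h_t(u)-Eh_t(u)+\delta_t,\qquad \delta_t=\big[Eh_t(\theta)-\overline h(\theta)\big]_{\theta=\hat\theta_t}.$$

Then $\delta_t\to0$ and $f_t(\hat\theta_t)=h_t(\hat\theta_t)$. For large $n$, the estimates thus solve the recursion in (4) with $w\equiv\hat\theta_n$. Apply lemma 3.2 for every integer window length, with $\mathcal K$ the set of constant paths in $\Theta$.

For large $t$, the interval $[\tau_t-T,\tau_t+T]$ and its neighboring grid points lie in a window of length $2T+3$ starting at some $n_j$. The solutions of $\dot\theta=f(\theta)$ have a common Lipschitz constant, and the mesh tends to zero. Hence there are solutions $\vartheta^t$ of this equation with

$$\sup_{|\tau|\le T}|\theta^t(\tau)-\vartheta^t(\tau)|\to0.$$

This gives equicontinuity, and boundedness is clear. A uniform limit of solutions is a solution. Every limit of $\{\theta^t\}$ takes its values in $\Theta$, where $f=\overline h$. This proves (a).

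(b) Fix a sample path on which (a) and the hypothesis hold. By the Arzelà–Ascoli theorem, some subsequence of $\{\theta^t\}$ converges to a solution that starts in $\mathcal D(\Theta^*)$ and so tends to some $\theta^*\in\Theta^*$. Every point of this solution is a cluster point of $\{\hat\theta_t\}$, and hence so is $\theta^*$.

Suppose that $\limsup|\hat\theta_t-\theta^*|>\varepsilon>0$. Choose a closed ball $\mathcal B$ about $\theta^*$, of radius less than $\varepsilon$, such that solutions starting in $\mathcal B$ stay within $\varepsilon/2$ of $\theta^*$ and tend to it. There are infinitely many $t$ such that $\hat\theta_t\in\mathcal B$ and the estimates then move farther than $\varepsilon$ from $\theta^*$ before their next visit to $\mathcal B$.

Along a subsequence of these $t$, the path $\theta^t$ converges to a solution starting in $\mathcal B$. At some time $T>0$ this solution is in the interior of $\mathcal B$. For large $t$ in the subsequence, the estimates therefore revisit $\mathcal B$ while staying within $\varepsilon$ of $\theta^*$. This is a contradiction, so $\hat\theta_t\to\theta^*$. ∎

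The proof of theorem 4.1 is now complete. Theorem 4.2 needs one more fact, which concerns only the sequence $\{e_t\}$. Let $\eta_t=(t+1)^{-1}$ and $\sigma_t=(t+2)^{1/2}\eta_t$. Let $w^n$ be the piecewise linear path with $w^n(\tau_t-\tau_n)=\sum_{i=n}^{t-1}\sigma_ie_i$.

**Lemma A.** *Under* B.1–B.3, *the limits defining $\overline h$, $\overline H$ and $\Gamma_j$ exist, and $\sum_j|\Gamma_j|<\infty$. On every interval $[0,T]$, $\sup_nE|w^n|_\infty<\infty$ and $w^n$ converges weakly to $\overline\Sigma^{1/2}W$.*

**Proof.** *Limits.* Let $t'\ge t$, and restart (1) from $r_0$ at time $t'-t$. By (3), this changes the recurrent variables from time $t'$ on by at most $K\rho^t$. By stationarity, the restarted system from time $t'$ on has the law of the original system from time $t$ on. Hence $Eh_t(\theta)$, $E\nabla h_t(\theta^*)$ and $Ee_te_{t+j}'$ converge with errors $O(\rho^t)$, uniformly in $j\ge0$. In particular $Ee_t=O(\rho^t)$, so we may center the $e_t$.

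Use the notation of the proof of lemma 3.1, with $g_t=e_t$. Orthogonality gives $Ee_te_{t+j}'=\sum_kE\,d_{t,k}d_{t+j,k+j}'$. So, by (a3),

$$\sum_j\Big|\sum_tc_tc_{t+j}Ee_te_{t+j}'\Big|\le\sum_{j,k}\beta_k\beta_{k+j}\le K\sum_tc_t^2.$$

Take $c_t=n^{-1/2}$ for $n\le t<2n$ and zero otherwise. Fatou's lemma then gives $\sum_j|\Gamma_j|<\infty$.

*Tightness.* For small $\delta>0$, define $q>2$ by $1/q=(1-\delta)/2+\delta/4$. The $d_{t,k}$ are bounded in $L_4$, so $\|d_{t,k}\|_q\le K\|d_{t,k}\|^{1-\delta}$. By Hölder's inequality and (a2),

$$\sum_{k\in\Delta_j}\|d_{t,k}\|_q^2\le K2^{-j[2\gamma(1-\delta)-\delta]}.$$

Choose $\delta$ so that the bracket exceeds one. Then (a3) also holds with $L_q$ norms in the definition of $\beta_k$. Burkholder's inequality, in the form $\|\sum_tc_td_{t,k}\|_q\le K(\sum_tc_t^2\|d_{t,k}\|_q^2)^{1/2}$, yields

$$\Big\|\sum_tc_te_t\Big\|_q\le K\Big(\sum_tc_t^2\Big)^{1/2}.$$

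For $a<b$ we have $w^n(b)-w^n(a)=\sum_tc_te_t$ with $c_t=\sigma_t\ell_t/\eta_t$, where $\ell_t\le\eta_t$ is the length of $[\tau_t,\tau_{t+1}]\cap[\tau_n+a,\tau_n+b]$. Since $\sigma_t^2\le2\eta_t$, we get $\sum_tc_t^2\le2(b-a)$. Therefore

$$E|w^n(b)-w^n(a)|^q\le K(b-a)^{q/2}.$$

As $q>2$, this is Kolmogorov's criterion for tightness in $C[0,T]$. It also makes the squared increments uniformly integrable. The bound on $E|w^n|_\infty$ follows from lemma 3.1(b).

*Covariances.* Only $O(n)$ of these $c_t$ are nonzero, and each is $O(n^{-1/2})$. The increment therefore has covariance

$$\sum_j\Gamma_j\sum_tc_tc_{t+j}+O(n\rho^n).$$

The inner sum is at most $2(b-a)$. It tends to $b-a$ for each $j$, because $\sigma_t\sigma_{t+j}/\eta_t\to1$. By dominated convergence, the increments of any weak limit of $\{w^n\}$ have mean zero and covariance $(b-a)\overline\Sigma$.

*Independence.* Let $a<b<c$. Consider finitely many values of $w^n$ on $[0,a]$, and the increment $w^n(c)-w^n(b)$. Since $\tau_t-\log t$ converges, these two groups involve indices at least $\varepsilon n$ apart, for some $\varepsilon>0$ and all large $n$.

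Replace each $e_t$ by $E_{t-m}^{t+m}e_t$, with $m=\lfloor\varepsilon n/3\rfloor$. By lemma 3.1(a), the error in $L_2$ is $O(n^{1/2-\gamma})=o(1)$. The two groups now depend on stretches of $\{V_t\}$ at least $m$ apart. By (a1), applied to sines and cosines, their joint characteristic function factors in the limit. Letting $b\downarrow a$ shows that every weak limit has independent increments.

By Lévy's theorem, a continuous process that starts at zero and has independent increments is Gaussian (Kallenberg, 2002, theorem 13.4). Every weak limit thus has the law of $\overline\Sigma^{1/2}W$. This method of identification follows Billingsley (1968, section 19). ∎

**Proof of theorem 4.2.** *Linearization.* Write $h_t(\hat\theta_t)=e_t+J_t(\hat\theta_t-\theta^*)$, where $J_t$ is the average of $\nabla h_t$ over the segment from $\theta^*$ to $\hat\theta_t$. On bounded sets, $\nabla h_t$ is bounded by $KL_t$ and has Lipschitz constant $KL_t$. Since $\hat\theta_t\to\theta^*$, it follows that $J_t=\nabla h_t(\theta^*)+o(L_t)$ almost surely. For large $t$, (2) becomes

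$$U_{t+1}=(1+\eta_t)^{1/2}(I_p+\eta_tJ_t)U_t+\sigma_te_t=U_t+\eta_tB_tU_t+\sigma_te_t,$$

where

$$B_t=\overline H+\nabla h_t(\theta^*)-E\nabla h_t(\theta^*)+o(L_t).$$

Lemma 3.2 thus applies with $f(u)=\overline Hu$, $f_t(u)=B_tu$ and $g_t(u)=\nabla h_t(\theta^*)u$. Moreover, $U_t$ solves the recursion in (4) with $w=U_n+w^n$.

The map $\mathcal R$ is now linear, and it sends a constant path $u$ to $e^{\overline H\tau}u$. Because $h_t$ is the gradient of $-\frac12|y_t-F(\xi_t,\cdot)|^2$, the matrix $\overline H$ is symmetric. So B.3 gives $|e^{\overline H\tau}|=e^{-\mu\tau}$ for $\tau\ge0$, with some $\mu>0$.

*Tightness.* Take $T=2$. By linearity, for large $j$,

$$U_{n_{j+1}}=\Pi_jU_{n_j}+Z_j,$$

where $\Pi_j$ is the product of the matrices $I_p+\eta_tB_t$ over $n_j\le t<n_{j+1}$, and $Z_j$ is the response to $w^{n_j}$ alone. Lemma 3.2, applied to constant paths, gives $\Pi_j\to e^{\overline H}$ almost surely. Gronwall's inequality and (a4) give $|Z_j|\le\Lambda|w^{n_j}|_\infty$.

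Fix $\kappa\in(e^{-\mu},1)$. Almost surely $|\Pi_j|\le\kappa$ for all large $j$, and iteration yields

$$|U_{n_j}|\le\Lambda\Big(1+\sum_{i<j}\kappa^{j-1-i}|w^{n_i}|_\infty\Big).$$

The sum has bounded expectation by lemma A, so $\{U_{n_j}\}$ is tight.

For any $T$, the paths $U_{n_j}+w^{n_j}$ therefore lie in one compact set $\mathcal K\subset C[0,T]$ with probability as close to one as we please. Lemma 3.2 and the equicontinuity of $\mathcal R\mathcal K$ show that, along $n=n_j$ and for every $T$,

$$\sup_{\tau\le T}\big|U^n(\tau)-e^{\overline H\tau}U_n-\mathcal Rw^n(\tau)\big|\to0\quad\text{in probability}.\tag{a5}$$

*The limit.* The stationary solution of the stochastic differential equation is $U(\tau)=e^{\overline H\tau}U(0)+Y(\tau)$. Here $Y=\mathcal R(\overline\Sigma^{1/2}W)$, and $U(0)\sim N(0,S)$ is independent of $W$.

Fix an integer $b\ge2$. For large $t$, let $n=n_j$ with $j=\lfloor\tau_t\rfloor-b$, and let $\zeta_t=\tau_t-\tau_n\in[b-1,b+1]$. Then $U^t=U^n(\zeta_t+\cdot)$. Along any subsequence on which $\zeta_t$ converges, say to $\zeta$, we have three facts on $[0,T]$:

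- By (a5), $U^t$ is within $e^{-\mu(b-1)}|U_n|+o_P(1)$ of $\mathcal Rw^n(\zeta_t+\cdot)$.
- By lemma A and continuity, $\mathcal Rw^n(\zeta_t+\cdot)$ converges weakly to $Y(\zeta+\cdot)$.
- $Y(\zeta+\cdot)$ is within $e^{-\mu(b-1)}|U(0)|$ of $U(\zeta+\cdot)$, which has the law of $U$.

Let $Q$ be a functional on $D[0,T]$ that is bounded by one and is 1-Lipschitz for the Skorohod metric, hence also for the uniform metric. The three facts give

$$\limsup_t|EQ(U^t)-EQ(U)|\le\sup_jE\min\{2,e^{-\mu(b-1)}|U_{n_j}|\}+E\min\{2,e^{-\mu(b-1)}|U(0)|\}.$$

By tightness, the right side tends to zero as $b\to\infty$. This proves weak convergence on every $[0,T]$, and so on $[0,\infty)$. Evaluation at $\tau=0$ gives the normal limit of $U_t$.

Finally, integrating the derivative of $e^{\overline Hs}\overline\Sigma e^{\overline Hs}$ over $[0,\infty)$ gives the matrix equation for $S$. Its solution is unique because no two eigenvalues of $\overline H$ sum to zero. ∎

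## References

Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, **34**, 437–472.

Berger, E. (1986). Asymptotic behaviour of a class of stochastic approximation procedures. *Probability Theory and Related Fields*, **71**, 517–552.

Billingsley, P. (1968). *Convergence of probability measures.* New York: Wiley.

Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I., & Meyn, S. (2021). *The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning.* arXiv:2110.14427.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory of Probability and Its Applications*, **18**, 312–328.

Elman, J. L. (1988). *Finding structure in time.* Report 8801, Center for Research in Language, University of California, San Diego.

Flamand, K., & Brunel, V.-E. (2026). *Functional central limit theorem for stochastic gradient descent.* arXiv:2602.15538.

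Kallenberg, O. (2002). *Foundations of modern probability* (2nd ed.). New York: Springer.

Khasminskii, R. Z. (1966). On stochastic processes defined by differential equations with a small parameter. *Theory of Probability and Its Applications*, **11**, 211–228.

Kuan, C.-M., & Hornik, K. (1991). *Learning in a partially hard-wired recurrent network.* BEBR Faculty Working Paper 91-0114, University of Illinois, Urbana-Champaign.

Kuan, C.-M., & White, H. (1990). *Recursive M-estimation, nonlinear regression and neural network learning with dependent observations.* BEBR Working Paper 90-1703, University of Illinois, Urbana-Champaign.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems.* New York: Springer.

Kushner, H. J., & Huang, H. (1979). Rates of convergence for stochastic approximation type algorithms. *SIAM Journal on Control and Optimization*, **17**, 607–617.

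Kushner, H. J., & Yin, G. G. (2003). *Stochastic approximation and recursive algorithms and applications* (2nd ed.). New York: Springer.

Liu, S. D., Chen, S., & Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *Journal of Machine Learning Research*, **26**. arXiv:2401.07844.

McLeish, D. L. (1975a). A maximal inequality and dependent strong laws. *Annals of Probability*, **3**, 829–839.

McLeish, D. L. (1975b). Invariance principles for dependent variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **32**, 165–178.

Solo, V., & Kong, X. (1995). *Adaptive signal processing algorithms: Stability and performance.* Englewood Cliffs, NJ: Prentice Hall.

Walk, H. (1977). An invariance principle for the Robbins–Monro process in a Hilbert space. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **39**, 135–150.
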